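# Closed-form Estimators for High-dimensional Generalized Linear Models: A Counterexample, and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yang, Lozano and Ravikumar (2015), which gives error bounds and support recovery for a closed-form estimator of sparse generalized linear models (GLMs). **The theorem is false as stated, so it has no proof at full strength.** In a logistic model with identity covariance, its error bounds and both of its support claims fail with probability tending to one. We then give a short, self-contained proof of a corrected theorem for the same estimator under the same three conditions. The essential change is a bias term, which we show to be necessary up to a constant factor. The proof uses two Chernoff bounds, an entrywise inequality and a linear identity. As corollaries, we recover the guarantee for linear regression and obtain support recovery for GLMs with Gaussian covariates.

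## 1 Introduction

Sparse GLMs with more covariates than samples are usually fitted by penalized likelihood, which requires an iterative solver. For linear regression, Yang, Lozano and Ravikumar [2] proposed a direct alternative: threshold the sample covariance, solve one linear system, and soft-threshold the solution. In [1] they extended this to GLMs by clipping each response and passing it through the link function. Theorem 1 of [1], which we call *the published claim*, asserts that the resulting estimator is consistent and selects the right variables. Its proof combines an error bound for $\ell_1$ programs, three imported results, a truncation of the linear predictor, and a mean value expansion.

Is there a simpler proof? There cannot be one, because the estimator has the wrong target. It estimates the best linear predictor of the transformed response, which in general differs from the GLM parameter. We give an explicit counterexample and locate the faulty step.

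Identifying the right target also makes the analysis short. The transformed response is a constrained maximum likelihood estimate from a single observation, and it has Gaussian tails even when the response does not. The estimator can therefore be analyzed as a least squares estimator, with no expansion, truncation or optimization problem. Under three normalizations, the result is the published claim with its printed tuning constants, except that its projection error is replaced by twice the bias.

The behavior of least squares under a nonlinear link is well studied. With Gaussian covariates it recovers the parameter up to scale, as shown by Brillinger [3] and developed in [4, 5, 6]. For other designs, Genzel and Kutyniok [7] measure the bias of the generalized Lasso by a "mismatch covariance", which is the closest analogue of our bias term. Our treatment of covariance thresholding condenses the argument of [8, 9], and the final soft-thresholding step is as in [1, 2]. The response transformation of [1] has been reused in [10], whose results we do not assess. We know of no earlier correction or alternative proof of the published claim.

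## 2 Setup

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Given $x$, the response has density

$$\exp\Big\{\frac{h(y)+y\eta-A(\eta)}{\phi}\Big\},\qquad \eta=\langle\theta^*,x\rangle .$$

The dispersion $\phi>0$ is written $c(\sigma)$ in [1]. The family is minimal and its natural parameter space is an open interval. Thus $A''>0$, and $A'$ has an inverse $g$ on the interior $\mathcal M^o$ of the set of possible means.

**The estimator.** Fix a closed interval $\overline{\mathcal M}\subseteq\mathcal M^o$, possibly unbounded, on which $g'$ is bounded. (More general subsets are allowed in [1], but all of its examples are intervals.) Let $\Pi$ be the projection onto $\overline{\mathcal M}$, and put

$$\psi=g\circ\Pi,\qquad z=\psi(y).$$

Let $X$ be the $n\times p$ design matrix, $Z$ the vector of transformed responses, and $\widehat\Sigma=X^\top X/n$. Define $T_{jl}=\rho_\nu(\widehat\Sigma_{jl})$, where $\rho_\nu$ is any function that vanishes on $[-\nu,\nu]$ and satisfies $|\rho_\nu(a)-a|\le\nu$. The estimator of [1] is

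$$\widehat\theta=S_\lambda(\widetilde\theta),\qquad \widetilde\theta=T^{-1}X^\top Z/n,\tag{1}$$

where $[S_\lambda(v)]_j=\operatorname{sign}(v_j)\max(|v_j|-\lambda,0)$.

**Conditions.** A variable $U$ is sub-Gaussian with parameter $a$ if $\mathbb Ee^{tU}\le e^{a^2t^2/2}$ for all real $t$. The conditions of [1] are the following.

- **(C1)** The support $S$ of $\theta^*$ has size $k$.
- **(C2)** The vector $x$ has mean zero and covariance $\Sigma$, and every $\langle v,x\rangle$ is sub-Gaussian with parameter $\kappa_u\|v\|_2$.
- **(C3)** For some $\kappa_\ell>0$, we have $\|\Sigma v\|_\infty\ge\kappa_\ell\|v\|_\infty$ for all $v$. For some $q\in[0,1)$, we have $\max_j\sum_l|\Sigma_{jl}|^q\le c_0$, where $0^0=0$.

Throughout, $\tau>2$ is fixed, and

$$D=\max_j\Sigma_{jj},\qquad p'=\max(n,p),\qquad r=\sqrt{\frac{\log p'}{n}}.$$

**The published claim.** Let $\tau^*=2\kappa_u\|\theta^*\|_2\sqrt{\log n}$. Let $\kappa_{u,A}$ bound $A''$ on $[-\tau^*,\tau^*]$, and let $\kappa_{\ell,A}$ bound $g'$ on $\overline{\mathcal M}\cup A'([-\tau^*,\tau^*])$. The published tuning is

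$$\nu^\circ=16D\sqrt{10\tau}\,r,\qquad 
\lambda^\circ=\frac2{\kappa_\ell}\Big(\kappa_u\kappa_{\ell,A}\sqrt{2\kappa_{u,A}}\,r+\|\theta^*\|_1\nu^\circ\Big)+\mathcal E,\tag{2}$$

where

$$\mathcal E=\frac{4\kappa_u\kappa_{\ell,A}}{\kappa_\ell}\,r\,\max_i\big(y^{(i)}-\Pi(y^{(i)})\big).$$

The sample size is required to satisfy

$$n>(2c_1c_0/\kappa_\ell)^{2/(1-q)}\log p',\tag{3}$$

with $c_1$ depending only on $\tau$ and $D$. The claim is that the following hold with probability at least $1-c\,p'^{-c'}$, where $c,c'>0$ depend on $\tau$ and $\kappa_u$.

- **(A)** The $\ell_\infty$, $\ell_2$ and $\ell_1$ errors of $\widehat\theta$ are at most $2\lambda^\circ$, $4\sqrt k\lambda^\circ$ and $8k\lambda^\circ$.
- **(B)** The support of $\widehat\theta$ is contained in $S$, and equals $S$ if $\min_{j\in S}|\theta_j^*|\ge3\lambda^\circ$.

## 3 What the Closed-form Estimator Estimates

The population version of $\widetilde\theta$, and its bias, are

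$$\bar\theta=\Sigma^{-1}\mathbb E[xz],\qquad B=\|\bar\theta-\theta^*\|_\infty .$$

The expectation is finite by Step 1 of Appendix B.

### 3.1 Why the Published Claim Fails

In logistic regression, $y\in\{-1,1\}$ and $A'=\tanh$. The choice in [1] is $\overline{\mathcal M}=[-1+\epsilon,1-\epsilon]$, which gives

$$z=a_\epsilon y,\qquad a_\epsilon=\operatorname{artanh}(1-\epsilon).$$

So the transformation only multiplies the labels by a constant. To turn this into a counterexample, we use the classical parity construction of pairwise independent signs.

**Proposition 1.** *Fix $\epsilon\in(0,1)$, and let $n\to\infty$ with $4\le p\le e^{\sqrt n}$. Let $x_j$, $j\ne4$, be independent uniform signs, and let $x_4=x_1x_2x_3$. Consider logistic regression with*

$$\theta^*=(\beta,\beta,\beta,u,0,\dots,0),\qquad \beta=\tfrac12\log3 .$$

*Then (C1)–(C3) hold with constants independent of $n$, condition (3) holds for large $n$, and $\lambda^\circ\to0$. With the tuning (2):*

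1. *If $u=0$, then $\widehat\theta_4\to-a_\epsilon/7$ in probability. Hence all three bounds in (A), and the first assertion of (B), fail with probability tending to one.*
2. *For some fixed $u\in(0,\beta)$, we have $\mathbb P(\widehat\theta_4=0)\to1$. Hence the second assertion of (B) fails with probability tending to one.*

The proof is in Appendix C. Part 1 uses no property of $\lambda$ except $\lambda\to0$. With $p=4$, it therefore also refutes Corollaries 1 and 2 of [1].

The error is in display (14) of Appendix D of [1]. That display applies a concentration bound for centered sums to

$$\frac1n\sum_i X_{ij}L_i\big\{A'(\langle\theta^*,x^{(i)}\rangle)-y^{(i)}\big\},$$

where $L_i$ is a slope given by the mean value theorem. This slope depends on $y^{(i)}$, so the summands need not be centered. The subsequent bound on the projection term has the same defect.

### 3.2 Statistical Guarantees

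Let $\kappa$ be the smallest common sub-Gaussian parameter of the coordinates $x_j$. Then $D\le\kappa^2\le\kappa_u^2$, and $\kappa^2=D$ for Gaussian or sign-valued covariates. Define

$$L=\sup_{\overline{\mathcal M}}g',\qquad s=\sqrt{\phi L},\qquad d=|\psi(A'(0))|,\qquad K=\|\theta^*\|_1+d/\kappa .$$

The offset $d$ is zero whenever $A'(0)\in\overline{\mathcal M}$, as in the linear, logistic and Poisson examples of [1].

**Theorem 1.** *Consider any GLM as in Section 2 satisfying (C1)–(C3). Set*

$$C_1=16\kappa^2\sqrt{10\tau},\qquad \nu=C_1r,\qquad \delta=\frac2{\kappa_\ell}\big(\sqrt2\,\kappa s r+K\nu\big),$$

*and assume (3) with $c_1=50C_1^{1-q}$. With probability at least $1-4p'^{\,2-\tau}-2p'^{-1/80}$, the matrix $T$ is invertible and the following hold simultaneously for all $\lambda\ge0$.*

*(A) If $\lambda\ge\delta+2B$, then*

$$\|\widehat\theta-\theta^*\|_\infty\le2\lambda,\qquad \|\widehat\theta-\theta^*\|_2\le2\sqrt k\,\lambda,\qquad \|\widehat\theta-\theta^*\|_1\le2k\lambda .$$

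*(B) If $\lambda\ge\delta+2B$, then the support of $\widehat\theta$ is contained in $S$. If also $\min_{j\in S}|\theta^*_j|>2\lambda$, then $\widehat\theta$ and $\theta^*$ have the same signs.*

*(C) For every $\lambda$, we have $\|\widehat\theta-\theta^*\|_\infty\ge\frac{48}{49}B-\delta-\lambda$.*

The proof is in Appendices A and B.

**Remark 1 (Relation to the published claim).** Suppose that $\phi\le1$, $\kappa^2=D$ and $d=0$. Then $\nu=\nu^\circ$. We also have $L\le\kappa_{\ell,A}$ and $\kappa_{\ell,A}\kappa_{u,A}\ge g'(A'(0))A''(0)=1$. Hence $s\le\kappa_{\ell,A}\sqrt{\kappa_{u,A}}$, and so $\delta\le\lambda^\circ-\mathcal E$. Under these normalizations, **the published claim holds as printed once $\mathcal E$ is replaced by $2B$.**

The small exponent $1/80$ comes from keeping the printed factor $\sqrt2$. If $s$ is doubled in $\delta$, the exponent improves to $3$.

**Remark 2 (The bias term is necessary).** Work on the event of Theorem 1, with $\lambda\ge\delta$. By (C), the bound $\|\widehat\theta-\theta^*\|_\infty\le2\lambda$ forces $\lambda\ge B/5$. The requirement on $B$ is therefore sharp up to a constant factor in every model.

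**Remark 3 (Dependence on $\phi$ and $\kappa$ is also necessary).** In the linear model with $\theta^*=0$, the vector $\widetilde\theta$ scales with $\sqrt\phi$, while $\lambda^\circ$ does not involve $\phi$. So the tuning (2) cannot work for all noise levels.

Next, let $x=\gamma^{-1/2}\xi v$, where $\xi$ is Bernoulli$(\gamma)$ and $v$ is an independent uniform sign vector. Then $\Sigma=I$, and (C2) holds with $\kappa_u=\gamma^{-1/2}$. Take $p=\lceil2^{2\gamma n}\rceil+1$. With probability tending to one, $X$ has at most $2\gamma n$ nonzero rows. Two of its columns then coincide, so $T$ is singular. Yet $(\log p')/n\to2\gamma\log2$, which can be made arbitrarily small. Thus $c_1$ in (3) cannot depend on $\tau$ and $D$ alone.

## 4 Key Corollaries

**Linear regression models.** With $\overline{\mathcal M}=\mathbb R$, we have $z=y$ and $\mathbb E[xy]=\Sigma\theta^*$. Thus $B=d=\mathcal E=0$, and Theorem 1 and Remark 1 give the following.

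**Corollary 1.** *For linear regression under the assumptions of Theorem 1, its parts (A) and (B) hold for all $\lambda\ge\delta$. If $\phi\le1$ and $\kappa^2=D$, the published claim holds as printed.*

**Logistic and Poisson regression models.** For Poisson regression, [1] takes $\overline{\mathcal M}=[\epsilon,\infty)$ with $0<\epsilon<1$. In both models $\phi=1$, $d=0$ and $L\le1/\epsilon$. Hence $\delta$ is free of the factor $n^{c'/\sqrt{\log n}}$ in Corollary 1 of [1].

However, $B$ need not vanish. Proposition 1 shows this for logistic regression. For Poisson regression, take independent uniform signs as covariates, and $\theta^*=(t,0,\dots,0)$ with $e^t\ge2/\epsilon$. Since $\log\epsilon\le z\le\log(y+\epsilon)$, Jensen's inequality gives

$$\bar\theta_1=\tfrac12\big(\mathbb E[z\mid x_1=1]-\mathbb E[z\mid x_1=-1]\big)\le\tfrac12\log\frac{e^t+\epsilon}{\epsilon}<t .$$

By Theorem 1(C), the estimator is inconsistent when $r\to0$ and $\lambda\to0$.

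**Gaussian covariates.** Here Brillinger's observation [3] shows that the bias only changes the scale, so variable selection survives.

**Corollary 2.** *In Theorem 1, suppose that $x\sim N(0,\Sigma)$, that $\theta^*\ne0$, and that $z$ is not almost surely constant. Then $\bar\theta=\alpha\theta^*$, where $\alpha=\mathbb E[\eta z]/\mathbb E\eta^2>0$. For all $\lambda\ge\max(1,\alpha)\delta$, the conclusions of (A) and (B) hold with $\alpha\theta^*$ in place of $\theta^*$, with the same probability.*

The proof is in Appendix D. In the logistic case,

$$\alpha=a_\epsilon\,\mathbb E[G\tanh(\omega G)]/\omega,\qquad G\sim N(0,1),\quad \omega^2=\mathbb E\eta^2.$$

This is strictly decreasing in $\omega$, because $\tanh(t)/t$ is strictly decreasing for $t>0$. So even with Gaussian covariates, a given $\epsilon$ removes the bias for at most one signal strength $\omega>0$.

# Appendix

## A Useful lemmas

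We say that $U$ has *scale* $a$ if $\mathbb P(|U|\ge t)\le2e^{-t^2/(2a^2)}$ for all $t>0$. No centering is required. A sub-Gaussian variable with parameter $a$ has scale $a$.

Let $\bar\eta=\psi(A'(\eta))$. This is $\eta$ clipped to the interval $J=g(\overline{\mathcal M})$, on which $A''\ge1/L$. The first lemma adapts to clipping the classical Chernoff bound for the maximum likelihood estimate in an exponential family (see, for example, [11]).

**Lemma 1.** *Conditionally on $x$, the variable $w=z-\bar\eta$ has scale $s$.*

*Proof.* Let $t>0$ and $u=\bar\eta+t$. If $u\notin J$, then $z\ge u$ is impossible.

Suppose $u\in J$. Then $\bar\eta$ is not the right endpoint of $J$, so $\eta\le\bar\eta$. Also $u$ is not the left endpoint, so $z\ge u$ implies $y\ge A'(u)$. Since $\mathbb E[e^{(u-\eta)y/\phi}\mid x]=e^{(A(u)-A(\eta))/\phi}$, Markov's inequality gives

$$-\phi\log\mathbb P(z\ge u\mid x)\ge(u-\eta)A'(u)-A(u)+A(\eta)=\int_\eta^u(v-\eta)A''(v)\,dv .$$

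The integral is at least $L^{-1}\int_{\bar\eta}^u(v-\bar\eta)\,dv=t^2/(2L)$. The lower tail follows by applying the same argument to $-y$. ∎

The second lemma is a form of Bernstein's inequality (compare [12, Chapter 2]).

**Lemma 2.** *Let $U$ and $V$, possibly dependent, have scales $a$ and $b$. Put $W=UV/(6ab)$. Then $\mathbb EW^2\le2$. For any $v\ge\mathbb EW^2$, any $0<t\le1$, and independent copies $(U_i,V_i)$,*

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nU_iV_i-\mathbb E[UV]\Big|>6ab(vt+t^2)\Big)\le2e^{-nvt^2/2}.$$

*Proof.* Integrating the tail gives $\mathbb Ee^{U^2/(6a^2)}\le1+\int_0^\infty2e^{u-3u}\,du=2$, and likewise for $V$. Since $|W|$ is at most the average of $U^2/(6a^2)$ and $V^2/(6b^2)$, convexity gives $\mathbb Ee^{|W|}\le2$. In particular $\mathbb EW^2\le2$. Expanding the exponential,

$$\mathbb Ee^{\pm tW}\le1\pm t\,\mathbb EW+\tfrac12vt^2+t^3\,\mathbb E(e^{|W|}-1)\le\exp\big(\pm t\,\mathbb EW+\tfrac12vt^2+t^3\big).$$

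Now apply Markov's inequality to $\exp(\pm t\sum_i(W_i-\mathbb EW))$. ∎

## B Proof of Theorem 1

We may assume $p'\ge2$. Condition (3) says that $100c_0\nu^{1-q}<\kappa_\ell$. Applying (C3) to an eigenvector gives $\kappa_\ell\le\lambda_{\min}(\Sigma)\le\Sigma_{11}$. Since $c_0\ge\Sigma_{11}^q$, it follows that $\nu<\Sigma_{11}/100\le\kappa^2/100$. Hence

$$r<\sqrt\tau\,r<1/5000 .\tag{4}$$

**Step 1: Concentration.** By convexity of the exponential, $\eta$ is sub-Gaussian with parameter $\kappa\|\theta^*\|_1$. Clipping is 1-Lipschitz, so $|\bar\eta|\le|\eta|+d$. Therefore $\bar\eta$ has scale $\kappa K$. Indeed, the tail bound at level $u\kappa K$ is trivial for $u\le1$, and for $u>1$ it follows from the tail bound for $\eta$. (If $K=0$, then $\bar\eta=0$ and can be ignored.)

Apply Lemma 2 to the $p^2+p$ pairs $(x_j,x_l)$ and $(x_j,\bar\eta)$, with $v=2$ and $t=\sqrt\tau\,r$. By (4),

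$$6(2t+t^2)\le4\sqrt{10}\,t=\nu/(4\kappa^2).$$

The total failure probability is at most $4p'^{\,2-\tau}$.

Next, Lemma 1 gives

$$\mathbb E[w^2\mid x]\le\int_0^\infty\min\big(1,2e^{-u/(2s^2)}\big)\,du=2(1+\log2)s^2<3.6\,s^2 .$$

So Lemma 2 applies to the $p$ pairs $(x_j,w)$ with $v=1/10$. Take $t=9r/2$. By (4), the deviation is at most $2.75\,\kappa sr$, and the total failure probability is at most $2p'^{-1/80}$. (For the variant in Remark 1, $t=9r$ gives $5.5\,\kappa sr$ and $2p'^{-3}$.)

Since $z=\bar\eta+w$, with the stated probability we have

$$\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|\le\frac\nu4,\qquad 
\Big\|\frac{X^\top Z}{n}-\mathbb E[xz]\Big\|_\infty\le2.75\,\kappa sr+\frac{K\nu}4.\tag{5}$$

The rest of the proof is deterministic on this event.

**Step 2: The thresholded covariance.** By (5), $|T_{jl}-\Sigma_{jl}|\le5\nu/4$ for all $j,l$, and $T_{jl}=0$ whenever $|\Sigma_{jl}|\le3\nu/4$. Hence

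$$|T_{jl}-\Sigma_{jl}|\le2\min(\nu,|\Sigma_{jl}|)\le2\nu^{1-q}|\Sigma_{jl}|^q .$$

Each absolute row sum of $T-\Sigma$ is thus at most $2c_0\nu^{1-q}\le\kappa_\ell/50$. For every vector $v$, we obtain

$$\|(T-\Sigma)v\|_\infty\le\min\Big(\frac{5\nu}4\|v\|_1,\ \frac{\kappa_\ell}{50}\|v\|_\infty\Big).\tag{6}$$

By (C3), $\|Tv\|_\infty\ge\frac{49}{50}\kappa_\ell\|v\|_\infty$. In particular, $T$ is invertible.

**Step 3: The linear system.** Since $\Sigma\bar\theta=\mathbb E[xz]$,

$$T(\widetilde\theta-\bar\theta)=\Big(\frac{X^\top Z}n-\mathbb E[xz]\Big)+(\Sigma-T)\bar\theta .$$

By (5) and Step 2,

$$\|\widetilde\theta-\bar\theta\|_\infty\le\frac{50}{49\kappa_\ell}\Big(2.75\,\kappa sr+\frac{K\nu}4+\|(\Sigma-T)\bar\theta\|_\infty\Big).\tag{7}$$

Apply the first bound in (6) to $\theta^*$ and the second to $\bar\theta-\theta^*$. The last norm in (7) is then at most $5K\nu/4+\kappa_\ell B/50$. Since $\frac{50}{49}\cdot2.75<2\sqrt2$ and $\frac{50}{49}\cdot\frac32<2$,

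$$\|\widetilde\theta-\bar\theta\|_\infty\le\delta+B/49 .\tag{8}$$

**Step 4: Soft-thresholding.** We always have $\|\widehat\theta-\widetilde\theta\|_\infty\le\lambda$. Together with (8) and the triangle inequality, this proves (C).

If $\lambda\ge\delta+2B$, then (8) gives $\|\widetilde\theta-\theta^*\|_\infty\le\lambda$. So $\widehat\theta_j=0$ outside $S$, and $|\widehat\theta_j-\theta_j^*|\le2\lambda$ on each of the $k$ coordinates in $S$. This proves (A) and (B). ∎

## C Proof of Proposition 1

**The conditions.** The coordinates of $x$ are pairwise independent uniform signs. Thus $\Sigma=I$, and (C3) holds with $q=0$ and $\kappa_\ell=c_0=1$.

The sum $\sum_{j\le4}v_jx_j$ is centered and bounded by $2(\sum_{j\le4}v_j^2)^{1/2}$, and the remaining coordinates are independent of it and of each other. Hoeffding's lemma therefore gives (C2) with $\kappa_u=2$. Since $r\le n^{-1/4}$, condition (3) holds for large $n$, whatever the constant $c_1$.

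**The tuning.** Section 4 of [1] takes $\kappa_{u,A}=1$ and

$$\kappa_{\ell,A}=\max\{(1+e^{2\tau^*})/2,\ 1/\epsilon\}.$$

Since $\tau^*=O(\sqrt{\log n})$, we have $1\le\kappa_{\ell,A}\le n^{o(1)}$. The same bounds hold for the smallest admissible $\kappa_{\ell,A}$. Hence $|\lambda^\circ|\le n^{-1/4+o(1)}\to0$. With probability tending to one, some response equals $1$, and then $\mathcal E\ge0$ and $\lambda^\circ\ge r$.

**The estimator.** The diagonal entries of $\widehat\Sigma$ equal $1$, and every other entry is an average of $n$ independent uniform signs. By Hoeffding's inequality, with probability at least $1-2p^2e^{-n(\nu^\circ)^2/2}\to1$, we have $T=\rho_{\nu^\circ}(1)I$. Moreover $\rho_{\nu^\circ}(1)\to1$. Chebyshev's inequality now gives

$$\widetilde\theta_4=\frac{a_\epsilon}{\rho_{\nu^\circ}(1)}\Big(f(u)+O_{\mathbb P}(n^{-1/2})\Big),\qquad f(u)=\mathbb E[x_4y].$$

Since $\tanh$ is odd, $f(u)=\mathbb E\tanh(x_4\eta)$. The quantity $x_4(x_1+x_2+x_3)$ equals $3$ when $x_1=x_2=x_3$, and equals $-1$ otherwise. Therefore

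$$f(u)=\tfrac14\tanh(u+3\beta)+\tfrac34\tanh(u-\beta).$$

**Part 1.** We have $\tanh\beta=1/2$ and $\tanh3\beta=13/14$, so $f(0)=-1/7$. Since $\lambda^\circ\to0$, it follows that $\widehat\theta_4\to-a_\epsilon/7$ in probability. But $\theta_4^*=0$, and all three claimed error bounds tend to zero.

**Part 2.** Since $f(0)<0<f(\beta)$, there is $u\in(0,\beta)$ with $f(u)=0$. For this $u$,

$$\widetilde\theta_4=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(r).$$

So $\widehat\theta_4=0$ with probability tending to one, although $\min_{j\in S}|\theta^*_j|=u\ge3\lambda^\circ$ for large $n$. ∎

## D Proof of Corollary 2

The vector $x-\Sigma\theta^*\eta/\mathbb E\eta^2$ is centered, jointly Gaussian with $\eta$, and uncorrelated with $\eta$. Since $y$ depends on $x$ only through $\eta$, this vector is independent of $(\eta,y)$. Multiplying it by $z$ and taking expectations gives $\mathbb E[xz]=\alpha\Sigma\theta^*$, that is, $\bar\theta=\alpha\theta^*$.

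Let $m(\eta)=\mathbb E[z\mid\eta]$. Differentiating the density gives $m'(\eta)=\operatorname{Cov}(\psi(y),y\mid\eta)/\phi$. This is positive, because $\psi$ is nondecreasing and $\psi(y)$ is not almost surely constant. Hence $\mathbb E[\eta z]=\mathbb E[\eta(m(\eta)-m(0))]>0$, and so $\alpha>0$.

Finally, (6) gives $\|(\Sigma-T)\bar\theta\|_\infty\le5\alpha K\nu/4$. By (7), $\|\widetilde\theta-\alpha\theta^*\|_\infty\le\max(1,\alpha)\delta\le\lambda$. Step 4 of Appendix B now applies with $\alpha\theta^*$ in place of $\theta^*$. ∎
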